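# An Algebrization Barrier to Constructing Almost-Everywhere Hard Functions from Randomized Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Klivans, Kothari and Oliveira showed that a deterministic mistake-bounded or exact learner for a circuit class yields an explicit function that is hard for the class at *every* large input length. For randomized learners, the known theorems give hardness only at infinitely many lengths. We show that, for languages computed without advice, algebrizing techniques cannot close this gap. They cannot even bound the distance from one hard length to the next.

- For every function $\Gamma$ and every $\epsilon>0$, we construct an oracle $A$ with a multiquadratic extension $\tilde A$. Relative to $A$, all circuits of size $s$ are learnable in polynomial time with $O(s\log s)$ mistakes and $O(s^\epsilon)$ random bits. Yet every language in $\mathsf{BPEXP}^{\tilde A}$, and even in $(\mathsf{MA_{EXP}}\cap\mathsf{coMA_{EXP}})^{\tilde A}$, has polynomial-size $A$-circuits throughout infinitely many intervals of lengths $[n,\Gamma(n)]$.
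- This is tight in three respects. For every oracle and extension, efficient learning yields infinitely many hard lengths for $\mathsf{BPE}$. With one bit of advice, it yields hardness against size $n^k$ somewhere in every interval $[n,n^{O(k)}]$ with $n$ large. A mistake-bounded learner with $s^{o(1)}$ random bits yields hardness at every large length.

The construction rewrites the oracle in small steps. At every step the learner remains correct, and a few fixed values of a random extension preserve the outputs of the exponential-time machines.

## 1 Introduction

Fortnow and Klivans [FK09] proved that efficient learning algorithms imply circuit lower bounds. Klivans, Kothari and Oliveira [KKO13] strengthened this connection in two different ways.

For deterministic learners they gave a diagonalization: run the learner and contradict each of its predictions. The argument relativizes. It treats each input length separately, so the resulting function is hard at all large lengths. Hardness of this kind is what lets them conclude $\mathsf P=\mathsf{BPP}$ from exact learning.

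For randomized learners the same procedure does not define a function, an obstacle discussed in [KKO13, Section 8]. They instead used a win-win argument on an arithmetized $\mathsf{PSPACE}$-complete problem [TV07]. Later work lowered the complexity of the hard function at the price of an advice bit [Vol14], allowed barely non-trivial running times [OS17], and allowed quantum learners [AGG+21]. See [GNO26, Section 7] for a survey. All of these theorems guarantee hardness only at infinitely many lengths.

We ask how much of the deterministic guarantee can be recovered for randomized learners. Since the known proofs use arithmetization, an ordinary oracle would not settle what their methods can achieve. We therefore work in the algebrization framework of Aaronson and Wigderson [AW09]. Circuits have gates for an oracle $A$, and the machine computing the hard function may query a low-degree extension $\tilde A$.

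### 1.1 Our Results: Hard Lengths Can Be Arbitrarily Far Apart

**Theorem 1.** *For every integer $a\ge1$ and every function $\Gamma:\mathbb N\to\mathbb N$, there are an oracle $A$, a multiquadratic extension $\tilde A$, and lengths $n_1<n_2<\cdots$ such that:*

*(i) A randomized polynomial-time algorithm with oracle $A$ learns $A$-circuits of size $s$ with $O(s\log s)$ mistakes, using $O(s^{1/a})$ random bits in total.*

*(ii) Every language in $(\mathsf{MA_{EXP}}\cap\mathsf{coMA_{EXP}})^{\tilde A}$ has polynomial-size $A$-circuits at all lengths in $\bigcup_k[n_k,\Gamma(n_k)]$. For languages in $\mathsf{BPE}^{\tilde A}$, the size is $O(n^{12a})$.*

The learner in (i) handles all circuits in the mistake-bounded model, so it also gives exact and distribution-free PAC learners. Moreover, nine tenths of its seeds give deterministic learners that are correct on every target of size $s$. Even so, no algebrizing argument turns such a learner into a language in $\mathsf{BPEXP}$ that is superpolynomially hard almost everywhere.

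The closest earlier results are barriers to *unconditional* lower bounds. Aaronson and Wigderson [AW09] constructed a multiquadratic extension with $\mathsf{BPEXP}^{\tilde A}\subseteq\mathsf P^A/\mathsf{poly}$. Chen, Hu and Ren [CHR25] showed that the lower bound for $\mathsf{MA_{EXP}}$ of [BFT98] cannot be made almost-everywhere by algebrizing techniques. Their theorem covers larger classes and smaller circuits than ours, and its extension is multilinear. Neither work supplies a learner, and the latter theorem does not give long intervals.

Adding a learner to such an oracle is the main difficulty. By Theorem 2 below, the oracle of [AW09] admits no efficient learner. The obvious remedy is to add an oracle for $\mathsf{PSPACE}^A$, but that also lets a machine diagonalize against $A$-circuits at every length.

Our oracle stores many deterministic learners for each circuit size, most of which are correct. Consider a bounded-error machine. If some oracle of this kind makes it violate its promise, we fix that violation and discard the machine. Otherwise, a change that the machine is unlikely to notice cannot alter its output, provided the learner remains correct. This principle is familiar from lower bounds for pseudodeterministic algorithms [GGR13]. We use it to write the machine's own truth table into the oracle. Two obstacles arise.

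1. Each change creates new circuits, which the learners for larger sizes must already handle. But preparing those learners for a particular change reveals the change to the machine. We therefore prepare them, recursively, for many candidate changes, and choose one only afterwards.
2. Changing one bit of $A$ changes $\tilde A$ almost everywhere. We therefore keep $\tilde A$ random, subject to a small set of fixed values, and enlarge that set after each step.

### 1.2 Our Results: The Barrier Is Tight

Call a length $n$ *$s$-hard* for a language $L$ if no circuit of size $s(n)$ in the class under discussion computes $L$ on $\{0,1\}^n$.

**Theorem 2.** *Let $\tilde A$ be a multiquadratic extension of any oracle $A$. Let $\mathcal C$ be a class of $A$-circuits that is PAC learnable in polynomial time under the uniform distribution, with membership queries and oracle $\tilde A$. Let $s$ be non-decreasing and time-constructible, with $n\le s(n)\le n^{\log n}$ for large $n$. Then:*

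*(a) Some language in $\mathsf{BPE}^{\tilde A}$ has infinitely many $s$-hard lengths.*

*(b) For an absolute constant $c$, some language in $\mathsf{BPE}^{\tilde A}/1$ has an $s$-hard length in $[n,s(n)^c]$ for every large $n$.*

Part (a) confirms that the argument of [FK09, KKO13] algebrizes in exactly the sense addressed by Theorem 1. It also shows that the intervals in Theorem 1 cannot cover all lengths. Part (b) shows that Theorem 1 becomes false if one advice bit is allowed. Its use of advice follows [San09, Vol14, MW18]. The proof of Theorem 2 adapts known ideas and appears in Appendix A.

The number of random bits in Theorem 1 is also essentially optimal. This follows by combining the diagonalization of [KKO13] with weighted majority [LW94].

**Proposition 3.** *Relative to any oracle, suppose a class of functions on $\{0,1\}^n$ is learnable with $M$ mistakes, $\rho$ random bits and time $T$ per example, where $3(M+\rho)<2^n$. Then a function outside the class is computable in deterministic time $2^\rho\,\mathrm{poly}(n,M,\rho,T)$.*

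In the world of Theorem 1, therefore, $\mathsf E^A$ needs size more than $n^a$ at every large length. So the exponent $12a$ is optimal up to a constant factor. With $s^{o(1)}$ random bits, $\mathsf E^A$ would need superpolynomial size almost everywhere (Section 7).

## 2 Preliminaries and Notation

### 2.1 Circuits and Extensions

An *$A$-circuit* has Boolean gates, constants, and oracle gates for $A$ of any fan-in. Its size is the number of wires plus the number of inputs. There are $2^{O(s\log s)}$ circuits of size at most $s$, and they query only strings of length at most $s$.

A polynomial is *multiquadratic* if it has degree at most two in each variable. An *extension* $\tilde A$ of $A$ consists of a multiquadratic polynomial $\tilde A_{m,\mathbb F}$ for every $m$ and every finite field $\mathbb F$, agreeing with $A$ on $\{0,1\}^m$. A query to $\tilde A$ is a *position* $(m,\mathbb F,y)$ with $y\in\mathbb F^m$, and $m$ is its *length*. Writing a query takes at least $m+\log|\mathbb F|$ steps.

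### 2.2 Verifiers

A *verifier* is a randomized oracle machine that receives an input $x$ and a witness, and outputs $0$, $1$ or $\bot$. It *decides $x$ with value $b$* if:

- some witness makes it output $b$ with probability at least $2/3$; and
- every witness makes it output $1-b$ with probability at most $1/3$.

The class $\mathsf{MA_{EXP}}\cap\mathsf{coMA_{EXP}}$ consists of the languages decided on all inputs by verifiers running in time $2^{\mathrm{poly}(n)}$. It contains $\mathsf{BPEXP}$ and $\mathsf{BPE}=\mathsf{BPTIME}(2^{O(n)})$. In $\mathsf{BPE}/1$, the machine receives one advice bit per length and needs bounded error only when that bit is correct.

### 2.3 Randomized Mistake-Bounded Learning

A randomized learner receives $n$ and $s$, draws a seed of $\rho(s)$ bits, and then runs deterministically. In each round it receives a point, predicts its label, and is told the true label. It *learns with $M$ mistakes* if, for every target and every sequence of points, it errs at most $M$ times with probability at least $2/3$.

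The standard conversions [Ang88, Lit88] turn such a learner into exact and PAC learners. Their confidence can be amplified by repeating the learner and testing its hypotheses.

## 3 Oracles That Encode a Learner

Fix $a$. For $i\ge1$ put
$$m_i=2^{2^i},\qquad s_i=m_{i+1}^a=m_i^{2a}.$$

A *configuration* $X$ has *levels* $1,2,\dots$. Level $i$ has $2^{m_i}$ *columns*, indexed by $r\in\{0,1\}^{m_i}$. An *$i$-prefix* specifies the contents of all levels below $i$, and $X_{<i}$ denotes the $i$-prefix of $X$. Each column of level $i$ holds a pair $(\mathcal F,T)$, where

- $\mathcal F$ is a set of at most $2^{m_i}$ $i$-prefixes, called the column's *list*; and
- $T:\{0,1\}^{\le m_i}\to\{0,1\}$ is a *table*.

We define an oracle $O(X)$ by induction on the levels. For a prefix $\sigma$, the oracle $O(\sigma)$ is defined in the same way from the levels that $\sigma$ specifies. A column $r$ of level $i$ holding $(\mathcal F,T)$ *owns* two kinds of strings.

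- **Lookups** $\langle1^{s_i},r,0,z\rangle$, with $|z|\le m_i$. The answer is $T(z)$. We encode this string as a header of length $O(s_i)$ followed by $z$.
- **Predictions** $\langle1^{s_i},r,1,s,u,x\rangle$, with $s\le s_i$ and $u$ a sequence of labeled examples. Consider all pairs $(\sigma,c)$ such that $\sigma\in\mathcal F$, $c$ is a circuit of size at most $s$ on $|x|$ inputs, and $c^{O(\sigma)}$ agrees with $u$. The answer is $1$ if more than half of these pairs have $c^{O(\sigma)}(x)=1$, and $0$ otherwise.

Strings without an owner have answer $0$. The answer to an owned string depends only on the contents of its column. Every string owned by level $i$ is longer than $s_i$.

**Definition 1 (Soundness).** *A configuration $X$ is* sound at level $i$ *if at least $9/10$ of the columns of that level list $X_{<i}$. It is* sound *if it is sound at every level.*

To *refill* the levels above a given one, go through them in increasing order and write $(\{X_{<i}\},0)$ in every column of level $i$. This makes them sound.

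**Lemma 4 (Sound Configurations Encode Learners).** *If $X$ is sound, then $A=O(X)$ satisfies Theorem 1(i).*

*Proof.* Given $s$, let $i$ be least with $s_i\ge s$. If $i>1$, then $m_i^a=s_{i-1}<s$. Hence $m_i=O(s^{1/a})$ and $s_i=O(s^2)$.

The learner picks a random column $r$ of level $i$. It stores the sequence $u$ of examples on which it has erred, and on input $x$ it predicts $A(\langle1^{s_i},r,1,s,u,x\rangle)$.

With probability at least $9/10$, column $r$ lists $X_{<i}$. Suppose it does, and let $c$ be the target circuit. The oracles $A$ and $O(X_{<i})$ agree on strings of length at most $s$, so the pair $(X_{<i},c)$ always agrees with $u$. Each mistake eliminates at least half of the remaining pairs. There are therefore at most $m_i+O(s\log s)=O(s\log s)$ mistakes. Capping the length of $u$ at this bound keeps the time polynomial for every seed. □

We will build the oracle by fixing longer and longer initial parts.

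**Definition 2 (Commitments).** *A* commitment *consists of a number $h$, an $h$-prefix $\pi$ that is sound at its levels, and multiquadratic polynomials extending $O(\pi)$ for all lengths $m\le s_h$ and all finite fields. A* completion *is a sound configuration $X$ with $X_{<h}=\pi$, together with an extension of $O(X)$ that includes the committed polynomials.*

Every commitment has a completion: refill the remaining levels and use multilinear extensions at the remaining lengths.

## 4 Pinning a Random Extension

Fix a commitment throughout Sections 4 and 5. Queries of length at most $s_h$ have fixed answers, so we disregard them.

### 4.1 Determined Strings

Let $Y$ be a finite set of positions. A string $w\in\{0,1\}^m$ is *free* for $Y$ if, for every finite field $\mathbb F$, some multiquadratic polynomial over $\mathbb F$

- equals $1$ at $w$;
- vanishes on the rest of $\{0,1\}^m$; and
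- vanishes at every $y$ with $(m,\mathbb F,y)\in Y$.

Let $D(Y)$ be the set of strings that are not free. It is monotone in $Y$, and it contains only strings whose length occurs in $Y$. The next lemma is due to Aaronson and Wigderson.

**Lemma 5 ([AW09]).** $|D(Y)|\le|Y|$.

*Proof.* Suppose $Y$ has $t$ positions with a given $m$ and $\mathbb F$. The multilinear polynomials vanishing at these positions form a space of dimension at least $2^m-t$. A multilinear polynomial is determined by its values on the cube, so this space has at most $t$ common zeros on the cube. For any other $w$, take a member of the space equal to $1$ at $w$ and multiply it by the multilinear indicator of $w$. Now sum over $m$ and $\mathbb F$. □

A single new position can enlarge $D(Y)$ greatly. We need to anticipate such jumps.

**Lemma 6 (Closure).** *For every finite $Y$ there is a set $D^+$ of at most $2|Y|$ strings such that $|D(Y\cup Y')\setminus D^+|\le2|Y'|$ for every finite $Y'$.*

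*Proof.* Choose a finite set $Z$ of positions maximizing $|D(Y\cup Z)|-2|Z|$. A maximum exists because this integer is at most $|Y|$. Put $D^+=D(Y\cup Z)$.

The maximum is non-negative, so $2|Z|\le|D^+|\le|Y|+|Z|$. Thus $|D^+|\le2|Y|$. By maximality, $|D(Y\cup Z\cup Y')|\le|D^+|+2|Y'|$. This last set contains both $D^+$ and $D(Y\cup Y')$. □

### 4.2 Certified States

A *pin* is a position with a prescribed value. We also write $D(Y)$ when $Y$ is a set of pins. A *state* is a pair $(X,Y)$, where $Y$ is a finite set of pins obeyed by some completion with configuration $X$.

A state defines a distribution $\mu(X,Y)$ on completions. The configuration is $X$. Each uncommitted polynomial is chosen independently and uniformly among the multiquadratic polynomials that extend $O(X)$ and obey $Y$.

**Definition 3 (Checkable Properties).** *A property $\Phi$ of completions is* $q$-checkable *if it has a randomized* check *that takes a $q$-bit witness, makes at most $q$ queries of length at most $q$ over fields of size at most $2^q$, and satisfies:*

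- *on every completion with $\Phi$, some witness is accepted with probability at least $0.99$;*
- *on every completion without $\Phi$, every witness is accepted with probability at most $0.01$.*

*A state is* certified *for $\Phi$ if some fixed witness is accepted with probability at least $0.8$, taken over $\mu(X,Y)$ and the coins of the check.*

Nothing is assumed about the check on unsound configurations. This is why every intermediate configuration below must be sound.

The second condition in Definition 3 gives the following fact:

$(\star)$ If some witness is accepted with probability at least $1/3$ under $\mu(X,Y)$, then $\Phi$ has probability at least $1/4$ under $\mu(X,Y)$.

A *transcript* of one or more runs records their coins, queries and answers. Conditioning $\mu(X,Y)$ on a transcript gives $\mu(X,Y\cup Y')$, where $Y'$ pins the recorded answers.

In the next two lemmas, $\Phi$ is $q$-checkable and $q$ is sufficiently large. All pins that they add have length at most $q$.

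**Lemma 7 (Certification).** *If $\Phi$ has probability at least $2^{-q}$ under $\mu(X,Y)$, then adding at most $q^3$ pins makes the state certified.*

*Proof.* By averaging, some witness is accepted with probability at least $0.99$ on a set of completions of measure at least $2^{-2q}$. Draw a completion and run the check $q^2$ times with this witness.

Let $E$ be the event that at least $95\%$ of the runs accept. Let $B$ be the event that, on the drawn completion, the acceptance probability is below $0.9$. Hoeffding's inequality gives
$$\Pr[E]\ge2^{-2q-1},\qquad\Pr[E\wedge B]\le e^{-q^2/200}\le\Pr[E]/10.$$
Hence some transcript $\tau$ in $E$ has $\Pr[B\mid\tau]\le0.1$. Pin its answers. The witness is now accepted with probability at least $0.9^2>0.8$. □

**Lemma 8 (Moving a Certified State).** *Let $(X,Y)$ be a state, and let $X'$ be a sound configuration extending $\pi$. Run the check with a fixed witness under $\mu(X,Y)$, and let $Y'$ be its set of queries. Suppose that, with probability at least $1/3$, the check accepts and $O(X)$ and $O(X')$ agree on $D(Y\cup Y')$. Then $(X',Y)$ is a state, and adding at most $q^3$ pins makes it certified.*

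*Proof.* Fix a transcript in the stated event. Every string on which the two oracles differ is free for $Y\cup Y'$. For each $m$ and $\mathbb F$, take a signed sum of the corresponding polynomials. This gives a multiquadratic $\Delta_{m,\mathbb F}$ that equals $O(X')-O(X)$ on the cube and vanishes on $Y\cup Y'$.

Adding $\Delta_{m,\mathbb F}$ is a bijection from the polynomials allowed by $(X,Y)$ to those allowed by $(X',Y)$, and it preserves the values on $Y'$. Thus $(X',Y)$ is a state, and the transcript has the same probability under $\mu(X',Y)$ as under $\mu(X,Y)$.

Summing over these transcripts, the check accepts with probability at least $1/3$ under $\mu(X',Y)$. Apply $(\star)$ and Lemma 7. □

## 5 Installing a Truth Table While the Learner Stays Correct

For a level $g$, define
$$\kappa_g=\lfloor m_g^{1/3}\rfloor,\qquad q_g=2^{\kappa_g},\qquad N_g=2^{2\kappa_g^2}.$$

**Lemma 9 (Installation).** *Let $g\ge h$ be sufficiently large in terms of $a$. Let $\Phi$ be $q_g$-checkable, and let $T$ be a table for level $g$. Suppose a state is certified for $\Phi$ and has at most $N_g$ pins, all of length at most $q_g$. Then there is a certified state that*

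- *has the same levels below $g$;*
- *holds $T$ in some column of level $g$; and*
- *has at most $2N_g$ pins, all of length at most $q_g$.*

*Proof.* Drop the subscript $g$ from $\kappa$, $q$ and $N$. At higher levels, regard $T$ as extended by zeros.

Let $K$ be the last level with $s_K<q$. Since $g$ is large, $K\ge g$. Since $2^{2^{K+1}}\le s_K<2^\kappa$, we have $2^{K+1}<\kappa$.

After every change we refill the levels above $K$. Their strings are longer than $q$, so they never lie in a set $D(Y\cup Y')$ formed from our pins and queries.

Define budgets $b_i$ and block counts $B_i$ by
$$b_{K+1}=q^3,\qquad B_i=256\,b_{i+1},\qquad b_i=2B_ib_{i+1}=512\,b_{i+1}^2\qquad(g\le i\le K).$$
These are powers of two, and $512b_i=(512b_{i+1})^2$. Therefore
$$B_i+1\le b_i\le(512q^3)^{2^K}\le2^{(3\kappa+9)\kappa/2}\le N.$$
Also, for $i\ge g$ and large $\kappa$,
$$2^{m_i}\ge2^{\kappa^3}\ge\max\{N^K,\,80N^2\}.\tag{1}$$

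**Claim 1.** *Let $g\le i\le K+1$. Suppose $(X,Y)$ is certified and has at most $2N-b_i$ pins, all of length at most $q$. Let $\mathcal F$ be a set of at most $N^{i-g}$ $i$-prefixes containing $X_{<i}$. Then $\mathsf{Prepare}(i,\mathcal F)$ can be carried out, and it ends in a certified state such that:*

1. *the levels below $i$ are unchanged, and at most $b_i$ pins were added, all of length at most $q$;*
2. *replacing the $i$-prefix by any $\sigma\in\mathcal F$ gives a configuration that is sound at levels $i,\dots,K$;*
3. *if $i\le K$, at least $9/10$ of the columns of level $i$ hold $(\mathcal F,T)$.*

The lemma follows by taking $i=g$ and $\mathcal F=\{X_{<g}\}$.

---

**Algorithm 1** $\mathsf{Prepare}(i,\mathcal F)$, acting on the current state

If $i=K+1$, return. Otherwise divide the columns of level $i$ into $B_i$ equal blocks, all marked unused. While at least $8b_{i+1}$ blocks are unused, perform the following round.

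1. Let $y$ be the contents of level $i$. Obtain $D^+$ from the current pins by Lemma 6.
2. For each unused block $\beta$, form a candidate $y^\beta$ from $y$ by writing $(\mathcal F,T)$ in every column of $\beta$ that owns no string of $D^+$.
3. Let $\mathcal F'$ consist of all $(\sigma,y')$, where $\sigma\in\mathcal F$ and $y'$ is either $y$ or a candidate. Call $\mathsf{Prepare}(i+1,\mathcal F')$.
4. Choose an unused $\beta$ such that Lemma 8 permits replacing $y$ by $y^\beta$. Make the replacement, add the pins given by that lemma, and mark $\beta$ used.

---

*Proof of Claim.* We use downward induction on $i$. The case $i=K+1$ is immediate, so let $i\le K$. By (1), the list $\mathcal F$ fits in a column, and $B_i$ divides the number of columns.

*The recursive calls are legal.* The set $\mathcal F'$ contains the current $(i+1)$-prefix and has size at most $(B_i+1)|\mathcal F|\le N^{i+1-g}$. A round adds at most $b_{i+1}+q^3\le2b_{i+1}$ pins, and there are at most $B_i$ rounds. So every recursive call starts with at most $2N-2b_{i+1}$ pins, and at most $b_i$ pins are added in total. This also gives item 1.

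*Every candidate is sound.* Let $(X,Y)$ be the state after Step 3. Its level $i$ is still $y$. Let $X^\beta$ be the result of replacing $y$ by $y^\beta$. We check its levels in turn.

- The levels below $i$ are unchanged.
- Level $i$ remains sound, because every overwritten column lists $X_{<i}\in\mathcal F$.
- Levels $i+1,\dots,K$ are sound by item 2 for the recursive call.
- The higher levels are refilled.

*Step 4 is possible.* Run the check under $\mu(X,Y)$ with the certifying witness, and let $Y'$ be its queries. At most $b_{i+1}$ pins have been added since $D^+$ was chosen. Lemma 6 gives
$$|D(Y\cup Y')\setminus D^+|\le2(b_{i+1}+q)\le4b_{i+1}.$$
Say that the run *spoils* a block if a column of that block owns a string in this difference. Every run spoils at most half of the unused blocks, and the run accepts with probability at least $0.8$. So for some unused $\beta$, the run accepts without spoiling $\beta$ with probability at least $0.4$.

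The columns overwritten in $y^\beta$ own no string of $D^+$. If $\beta$ is not spoiled, they therefore own no string of $D(Y\cup Y')$. In that case $O(X)$ and $O(X^\beta)$ agree on $D(Y\cup Y')$. Thus Lemma 8 applies.

*The final state.* When the loop ends, fewer than $B_i/32$ blocks are unused. Each round skipped at most $|D^+|\le4N$ columns. By (1), the fraction of columns not holding $(\mathcal F,T)$ is at most
$$\frac1{32}+\frac{4NB_i}{2^{m_i}}\le\frac1{32}+\frac1{20}<\frac1{10}.$$
This proves item 3, and item 2 at level $i$.

Finally, level $i$ ends with a candidate $y^\beta$ from the last round. That round's set $\mathcal F'$ contained $(\sigma,y^\beta)$ for every $\sigma\in\mathcal F$, and levels $i+1,\dots,K$ have not changed since its recursive call. This proves item 2 at those levels, and completes the proofs of the claim and the lemma. □

## 6 Randomized Learning Coexists with Long Easy Intervals

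*Proof of Theorem 1.* We may assume $\Gamma(n)\ge n$. Enumerate all clocked verifiers $V_1,V_2,\dots$, where $V_j$ runs in time $2^{t_j(n)}$ and $t_j(n)\ge n$ is a polynomial with non-negative integer coefficients. Initially all verifiers are *live*. Start with any commitment, and extend it in stages $k=1,2,\dots$.

**Discarding verifiers.** At stage $k$, choose $n_k$ larger than all earlier choices and sufficiently large in terms of $k$, $a$ and the current $h$. Let
$$I=\{(j,x):j\le k,\ V_j\text{ is live},\ n_k\le|x|\le\Gamma(n_k)\}.$$

Suppose that on some completion, $V_j$ fails to decide $x$ for some $(j,x)\in I$. Extend the commitment along that completion until it fixes every possible query of $V_j$ on $x$. Declare $V_j$ no longer live, and restart the stage with a new $n_k$. This happens at most $k$ times.

We may thus assume that every completion assigns a value to every pair in $I$. If $I$ is empty, extend the commitment by one level and end the stage.

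**Checking the values.** For each level $g$, put
$$I_g=\{(j,x)\in I:4t_j(|x|)\le\kappa_g\}.$$
Let $g_0$ be the first level with $I_{g_0}\ne\emptyset$, and $g_1$ the first with $I_{g_1}=I$. Since $\kappa_{g_0}\ge4n_k$, we may assume that $g_0\ge h$ and that $g_0$ is as large as needed.

For $g_0\le g\le g_1$ and $T:I_g\to\{0,1\}$, let $\Phi_T$ be the property that the values on $I_g$ are given by $T$. To check it, take one witness for each pair. Run each verifier $O(\kappa_g)$ times, and accept if, for every pair $(j,x)$, most runs output $T(j,x)$.

Every completion decides every pair, so this check satisfies both conditions of Definition 3. There are at most $k2^{\kappa_g/4+1}$ pairs, and each verifier runs for at most $2^{\kappa_g/4}$ steps. Hence $\Phi_T$ is $q_g$-checkable. We regard $T$ as a table by encoding $(j,x)$ as $1^j0x$ and setting all other entries to zero.

**Installing the values.** Begin with any state that has no pins. For $g=g_0,\dots,g_1$, do the following.

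1. Choose $T_g:I_g\to\{0,1\}$, extending $T_{g-1}$ if $g>g_0$, such that $\Phi_{T_g}$ has probability at least $2^{-|I_g|-2}\ge2^{-q_g}$. For $g=g_0$ this is averaging. For $g>g_0$, the state is certified for $\Phi_{T_{g-1}}$, so first apply $(\star)$ and then average.
2. Certify $\Phi_{T_g}$ by Lemma 7. There are now at most $2N_{g-1}+q_g^3\le N_g$ pins, all of length at most $q_g$.
3. Install $T_g$ at level $g$ by Lemma 9. This leaves the previously installed tables in place.

The final state is certified for $\Phi_{T_{g_1}}$. By $(\star)$, some completion with its configuration has this property. On that completion, for each $g_0\le g\le g_1$, a column of level $g$ holds the true values on $I_g$. Extend the commitment along this completion past level $g_1$ and past every possible query on the pairs in $I$. This ends stage $k$.

**The limit.** The commitments define a sound configuration $X$ and an extension $\tilde A$ of $A=O(X)$. Part (i) follows from Lemma 4.

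For part (ii), suppose $V_j$ decides a language $L$ relative to $\tilde A$. Then $V_j$ is never discarded. Take $k\ge j$ and $n\in[n_k,\Gamma(n_k)]$, and let $g$ be least with $\kappa_g\ge4t_j(n)$. Some column $r$ of level $g$ satisfies
$$L(x)=A(\langle1^{s_g},r,0,1^j0x\rangle)\qquad\text{for all }x\in\{0,1\}^n.$$
This is a circuit with one oracle gate and size $O(s_g)$. By minimality of $g$, we have $m_{g-1}<(4t_j(n))^3$, and hence
$$s_g=m_{g-1}^{4a}<(4t_j(n))^{12a}.$$
The intervals with $k<j$ contain only finitely many lengths. For $L\in\mathsf{BPE}^{\tilde A}$ we can take $t_j(n)=O(n)$, which gives size $O(n^{12a})$. □

## 7 Few Random Bits Yield Hardness at Every Length

*Proof of Proposition 3.* Run one copy of the learner for each seed, clocked at $T$ steps per example, and give each copy weight $1$. Present the first $t=3(M+\rho)+1$ points of $\{0,1\}^n$ in order. Label each point opposite to the weighted majority of the predictions, breaking ties in a fixed way, and halve the weight of every copy that errs. Let $f$ take these labels and be zero elsewhere.

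Each round multiplies the total weight by at most $3/4$. The final total is therefore at most $2^\rho(3/4)^t<2^{-M}$. If $f$ were in the class, some copy would make at most $M$ mistakes and keep weight at least $2^{-M}$, a contradiction. The running time is $2^\rho\,\mathrm{poly}(n,t,T)$. □

Suppose circuits are learnable with polynomial time and mistake bound, using a polynomial-time computable number $\rho(s)=s^{o(1)}$ of random bits. Apply the proposition with the largest $s\le n^{\log n}$ for which $\rho(s)\le n$. This $s$ is $n^{\omega(1)}$, and the resulting language is in $\mathsf E$. So Theorem 1 fails for $s^{o(1)}$ random bits.

## 8 Directions for Further Work

Theorem 1 concerns languages computed without advice. With one advice bit, Theorem 2(b) rules out arbitrarily long easy intervals, but we do not know whether an algebrizing proof can give hardness at every length. Our method does not apply there, because a machine with advice cannot be discarded after a single violation of its promise.

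We also follow the convention of [AW09], in which the circuits query $A$ and the uniform machine queries $\tilde A$. Our learner is not claimed to learn circuits with $\tilde A$ gates, and our proof uses the freedom to choose among multiquadratic extensions. It is open whether the barrier holds under affine relativization [AB18], where all parties query one multilinear extension.

## A Proof That the Win-Win Argument Algebrizes

We prove Theorem 2. The polynomials follow [TV07], and the use of the learner follows [IW01, FK09, KKO13]. Throughout, $n$ is sufficiently large.

**A hard function in small space.** There are fewer than $2^{s(n)^2}$ circuits of size $s(n)$, and $s(n)^2\le2^n$. Let $H_n$ be the lexicographically first function on $\{0,1\}^n$ that vanishes outside the first $s(n)^2$ inputs and has no $A$-circuit of size $s(n)$.

A deterministic machine with oracle $A$ computes $H_n$ using configurations of $\ell=\mathrm{poly}(s(n))$ bits, including the query tape. We may assume that it makes a query at every step and has a unique accepting configuration, which it never leaves.

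**Arithmetization.** The predicate "$v$ is the successor of $u$" can be written as
$$\sum_{m\le\ell}\Big(\phi_{m,1}(u,v)\,A(u^{(m)})+\phi_{m,0}(u,v)\,\big(1-A(u^{(m)})\big)\Big).$$
Here $u^{(m)}$ denotes the first $m$ bits of the query tape. The uniform polynomial-size formula $\phi_{m,b}$ says that $u$ is a valid configuration, that its query has length $m$, and that answer $b$ leads to $v$.

Arithmetize these formulas and replace $A$ by $\tilde A$. This gives a polynomial $f_0$ of degree $\mathrm{poly}(\ell)$ that can be evaluated in polynomial time with oracle $\tilde A$. Now repeat the following steps $\ell$ times, recording every intermediate polynomial.

1. Linearize each variable $z$ in turn, by $f\mapsto(1-z)f|_{z=0}+zf|_{z=1}$.
2. Form $f(u,v')f(v',v)$.
3. Sum each variable of $v'$ over $\{0,1\}$, one at a time.

We obtain $f_0,\dots,f_J$, with $J=O(\ell^2)$, in at most $3\ell$ variables and of total degree at most $d=\mathrm{poly}(\ell)$. Each value of $f_{j+1}$ is computed from two values of $f_j$. Work over a field of size $2^e$, where $d+2\le2^e\le2(d+2)$.

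The machine is deterministic, so on Boolean inputs each sum over $v'$ has at most one nonzero term. Thus $f_J(u,v)$ indicates whether $u$ reaches $v$ in $2^\ell$ steps. In particular, one value of $f_J$ gives $H_n(x)$.

**A language in $\mathsf E^{\tilde A}$.** Put $S(n)=s(n)^{c_0}$, for an absolute constant $c_0$ so large that $S(n)\ge\max\{(J+1)e,\,3\ell e\}$ and all the $f_j$ can be tabulated in time $2^{S(n)}$.

The output bits of the $f_j$ form $(J+1)e$ Boolean functions. Assign them to distinct lengths in $[nS(n),(n+1)S(n))$, padding their inputs with ignored bits. These intervals are disjoint for different $n$. This defines a language $G\in\mathsf E^{\tilde A}$, empty at unassigned lengths. Call $n$ *easy* if none of its assigned lengths is $s$-hard for $G$.

**Claim 2.** *One randomized algorithm with oracle $\tilde A$ runs in time $2^{O(n)}$ and computes $H_n$ with bounded error whenever $n$ is easy.*

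*Proof of Claim.* We successively build procedures that evaluate $f_0,\dots,f_J$ at any point with error at most $2^{-n}$. The procedure for $f_0$ uses $\tilde A$ directly.

Given the procedure for $f_j$, we can answer membership queries to the output bits of $f_{j+1}$. Since $n$ is easy, each padded bit has a $\mathcal C$-circuit of size at most $s((n+1)S(n))$. Learn each to error $1/(10e(d+1))$, with failure probability $2^{-n}$.

To evaluate $f_{j+1}$ at a point $z$, choose a uniformly random direction $y$. Evaluate the hypotheses, with random padding, at $z+\lambda y$ for $d+1$ distinct nonzero values of $\lambda$. Each of these points is uniform, so all the values are correct with probability at least $9/10$. Interpolate to $\lambda=0$, and take the most frequent result over $O(n)$ repetitions.

This procedure uses only the new hypotheses, so the costs of the stages add. The total time is
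$$\mathrm{poly}\big(s((n+1)S(n))\big)=2^{\mathrm{polylog}(n)}.$$
A union bound over all calls gives total error $o(1)$. We clock the algorithm so that it also halts when $n$ is not easy. □

**Part (a).** If all large $n$ are easy, the functions $H_n$ define a language in $\mathsf{BPE}^{\tilde A}$ for which all large lengths are $s$-hard. Otherwise $G$ has infinitely many $s$-hard lengths.

**Part (b).** At length $m$, let $L$ equal $H_m$ if $m$ is easy, and $G$ otherwise. One advice bit specifies the case, so $L\in\mathsf{BPE}^{\tilde A}/1$.

If $n$ is easy, then $n$ is $s$-hard for $L$. If not, some $m\in[nS(n),(n+1)S(n))$ is $s$-hard for $G$. At that length $L$ equals either $G$ or $H_m$, and both are hard. In both cases $L$ has an $s$-hard length in $[n,s(n)^{c_0+2}]$. □
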